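\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill\rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{On the photon efficiency of optical feedback receivers with an entangled local oscillator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much nonclassical light a generalized Dolinar receiver needs in order to outperform direct detection of coherent-state codewords on a pure-loss channel. An adaptive passive interferometer sends one signal mode at a time to an arbitrary detector. There, and only there, the signal meets a local oscillator that may be entangled with a quantum controller. The controller emits light but does not absorb it, and may be measured in any way at the end. The power of each entangled pulse is limited, for every message, by a level chosen from past outcomes. These levels average at most $\mu$ photons per channel use, and unentangled local light is free. With $\E$ received photons per mode, we prove that the best photon information efficiency of such receivers is
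\[
\log\frac1\E+\log\min\Big\{1,\ \mu+\frac1{\log(1/\E)}\Big\}+O(1)
\]
nats as $\E\to0$, uniformly in $\mu$. The case $\mu=0$ proves a conjecture of Chung, Guha and Zheng, and shows that the $\log\log(1/\E)$ gap to the Holevo limit survives unentangled squeezed local oscillators of any strength. In this class of receivers a bounded gap requires a constant number of entangled photons per mode, however weak the signal. That number also suffices. Two-mode squeezed vacuum, a beamsplitter and two photon counters, followed by a joint measurement of the heralded idlers, achieve the rate $g(\E)+g(\mu)-g(\E+\mu)$ at every energy, where $g(\E)$ is the Holevo capacity.
\end{abstract}

\maketitle

Suppose that a message is sent as a sequence of coherent states over a pure-loss optical channel, and that $\E$ photons per mode reach the receiver on average. Loss only rescales coherent amplitudes, so we may take the channel to be lossless. With no restriction on the receiver, the capacity in nats per mode is the Holevo limit~\cite{Gio04},
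\be
g(\E)=(1+\E)\log(1+\E)-\E\log\E .
\ee
Write $L=\log(1/\E)$. As $\E\to0$, this is a photon information efficiency of $L+1+o(1)$ nats per photon. Direct detection attains only $L-\log L+O(1)$~\cite{WW14,CGZ}. At 10 bits per photon the difference amounts to a factor of about 26 in spectral efficiency~\cite{CGZ}.

A natural way to improve on direct detection is to add a local oscillator to the signal and to steer it by the photon counts. Dolinar showed that such a loop discriminates two coherent states optimally~\cite{Dol73}. Chung, Guha and Zheng~\cite{CGZ} studied the loop for coded transmission, and found that symbol-by-symbol feedback leaves the term $-\log L$ in place. They conjectured that the term persists when the codeword passes through an adaptive passive interferometer with any number of auxiliary vacuum modes. Rosati, Mari and Giovannetti~\cite{RMG} treated the case without auxiliary modes, in which each mode must be measured whole. Takeoka and Guha~\cite{TG14} showed that Gaussian receivers do no better than homodyne and heterodyne detection. More recently, Wang and Liu~\cite{WL} obtained sharp limits on feedback for weak signals in a fixed number of modes, a setting that does not cover long codewords.

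Chung, Guha and Zheng also suggested two remedies: squeezed control signals, and locally prepared entangled light. With unlimited entanglement the second remedy clearly works, since the codeword can be teleported~\cite{BK98} into a quantum computer. What is not clear is whether squeezing alone helps, and how much entangled light is needed. A photon-starved codeword is almost entirely vacuum, so one might hope that a few local photons per signal photon would be enough.

This paper answers both questions for receivers in which the local light meets the signal at the detector. Section~\ref{sec:model} defines these receivers and their budget $\mu$ of entangled photons per mode. Section~\ref{sec:tmsv} describes a front end that comes within $\log(1+1/\mu)$ nats per photon of the Holevo limit. Section~\ref{sec:cap} shows that, at small $\E$, the better of this receiver and direct detection is optimal in the class to within a constant number of nats per photon. Thus the entangled light that is needed scales with the number of modes, and not with the number of signal photons. Section~\ref{sec:concl} concludes, and the proofs are in the appendices.

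\section{Receivers with a Quantum Control Signal}\label{sec:model}

A uniformly distributed message $M$ is encoded in an $N$-mode coherent state with amplitude $\alpha=\alpha(M)\in\mathbb C^N$, where $\Ex\|\alpha\|^2\le N\E$. There is no constraint on the alphabet or on the peak power.

The receiver contains a quantum system $Q$ of any size, the \emph{controller}, which starts in a fixed pure state. It proceeds in finitely many steps, with no bound on their number. The list of outcomes obtained so far is the \emph{record}, and every setting may depend on it. Step $j$ has three parts.
\begin{enumerate}
\item The undetected signal modes, together with fresh vacuum modes, pass through a passive interferometer. One output mode, the \emph{tap}, goes to the detector. Its amplitude is $x_j=v_j^\dagger\alpha$ for some $v_j\in\mathbb C^N$. Passivity means that, along every record,
\be\label{eq:frame}
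\sum_j v_jv_j^\dagger\le I .
\ee
\item The controller emits a \emph{pulse}, in any number of modes, by an isometry $V_j$ from $Q$ to $\text{pulse}\otimes Q$.
\item The detector measures the tap and the pulse jointly and destructively, with an arbitrary rank-one POVM $\{\ket{\psi_y}\bra{\psi_y}\}$ having countably many outcomes. The outcome is added to the record.
\end{enumerate}
Between steps the controller may undergo any operation with recorded outcomes and one Kraus operator per outcome. At the end, the message is decoded from the record and an arbitrary measurement of $Q$.

Before step $j$ the receiver chooses a power level $\varepsilon_j$ from the record. Given the record, the mean photon number of the pulse must be at most $\varepsilon_j$ \emph{whichever message was sent}. The receiver has budget $\mu$ if
\be\label{eq:budget}
\Ex\sum_j\varepsilon_j\le N\mu .
\ee
Let $C(\E,\mu)$ be the supremum of the rates that such receivers achieve with vanishing error probability as $N\to\infty$.

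Because the detector is arbitrary, it can contain any local light that is prepared for a single step and is not entangled with $Q$. Coherent, squeezed and number-state local oscillators are therefore free at any power. Only light that is entangled with the controller has to be charged in~\eqref{eq:budget}.

A detector with coarser outcomes can be refined to one of rank one, which can only help the decoder. Refinement preserves the budget when $\mu=0$, and more generally when the power limits hold for every state of $Q$. In particular, the receivers in Conjecture~5 of~\cite{CGZ} are included with $\mu=0$.

\section{A Two-Mode Squeezed Local Oscillator}\label{sec:tmsv}

Split a received mode of amplitude $\alpha\in\mathbb C$ into $J$ equal slices. Mix each slice on a 50-50 beamsplitter with one arm of a two-mode squeezed vacuum that has $\mu/J$ photons per arm, and count photons at both outputs. The other arm, the idler, stays in the controller.

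If neither counter clicks, the idler is in the vacuum and is discarded. A single click may have come from either the signal or the local oscillator. For large $J$, and after a phase shift that depends on which counter clicked, it leaves the idler in a state proportional to
\be\label{eq:qubit}
\alpha\ket0+\sqrt\mu\,\ket1 .
\ee
The controller keeps these idlers, about $\mu+\E$ qubits per mode, and decodes them jointly.

The heralding step is that of the quantum scissors~\cite{PPB98} and the noiseless amplifier~\cite{RL09}, and teleportation of a mode slice by slice appears in~\cite{AR13}. Here nothing is postselected and the input state is not reconstructed. We ask only how much information the idlers retain.

\begin{theorem}\label{thm:ach}
For all $\E,\mu>0$, this front end followed by a joint measurement of the idlers achieves every rate below $g(\E)+g(\mu)-g(\E+\mu)$. Hence
\be\label{eq:ach}
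C(\E,\mu)\ \ge\ g(\E)+g(\mu)-g(\E+\mu)\ \ge\ g(\E)-\E\log\Big(1+\frac1\mu\Big).
\ee
\end{theorem}
\begin{proof}
Appendix~\ref{app:ach}.
\end{proof}

For example, 10 bits per photon can be sustained up to $\E\approx0.0027$ at the Holevo limit, and up to $\E\approx0.00010$ with direct detection~\cite{CGZ}. With $\mu=1$, the bound~\eqref{eq:ach} allows $\E\approx0.0013$.

\section{Capacity Results}\label{sec:cap}

The receiver of Section~\ref{sec:tmsv} uses no feedback and does not mix different symbols. Our main result is that, at small $\E$, no receiver of Section~\ref{sec:model} does substantially better than the better of it and direct detection.

\begin{theorem}\label{thm:main}
There are absolute constants $\E_0>0$ and $c_0$ such that, for the receivers of Section~\ref{sec:model}, all $0<\E\le\E_0$ and all $\mu\ge0$,
\be\label{eq:main}
\left|\frac{C(\E,\mu)}{\E}-\log\frac1\E-\log\min\Big\{1,\ \mu+\frac1{\log(1/\E)}\Big\}\right|\le c_0 .
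\ee
\end{theorem}
\begin{proof}
Appendix~\ref{app:main}.
\end{proof}

There are three regimes. For $\mu\le1/L$, entangled light gains at most a constant number of nats per photon over direct detection, although it may be $1/(\E L)$ times as bright as the signal. For $1/L\le\mu\le1$, the gap to the Holevo limit is $\log(1/\mu)+O(1)$ nats per photon. For $\mu\ge1$, the gap is $O(1)$. So the gap stays bounded as $\E\to0$ exactly when $\mu$ stays bounded away from zero, which takes on the order of $1/\E$ local photons for each signal photon.

Taking $\mu=0$ gives the following.

\begin{corollary}\label{cor}
Consider receivers built from adaptive passive interferometers, auxiliary vacuum modes and arbitrary destructive single-mode measurements. Their best photon information efficiency is $\log(1/\E)-\log\log(1/\E)+O(1)$. In particular, Conjecture~5 of~\cite{CGZ} holds, and it still holds when the control signals at the detectors are unentangled squeezed states.
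\end{corollary}

We now describe the two estimates behind the converse. Since $C(\E,\mu)\le g(\E)$, we may assume $\mu\le1$. Put
\be\label{eq:nu}
\nu=\frac{\E}{\mu+1/L},\qquad \lambda=\log\frac1\nu .
\ee
The aim is to bound the efficiency by $\lambda+O(1)$. From here on $\E$ is below a small absolute constant, and the constants in $O(\cdot)$ are absolute. Since $\E/2\le\nu\le\E L$, we have $L/2\le\lambda\le2L$, and $\sqrt\nu$ is smaller than any fixed power of $1/L$.

We compare the real signal with a fictitious noisy one. Let $\theta=(1-\nu)\sum_k\nu^k\ket k\bra k$ be a thermal state and let $\theta_x$ be its displacement by $x$. For $x=x(M)$, let $A_x$ be a mode in the state $\theta_x$, independent of everything else given $M$. For a register $R$, define
\be\label{eq:f}
f(s)=I(M;A_{\sqrt s\,x}|R)=S(A_{\sqrt s\,x}|R)-S(\theta).
\ee
By strong subadditivity, enlarging $R$ cannot increase $f$. Since $D(\theta_x\|\theta)=\lambda|x|^2$, it follows that $0\le f(s)\le\lambda s\,\Ex|x|^2$. A beamsplitter turns $\theta_{\sqrt s x}\otimes\theta_{\sqrt{s'}x}$ into $\theta_{\sqrt{s+s'}x}\otimes\theta$, so
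\be\label{eq:incr}
f(s+s')-f(s)=I(M;A_{\sqrt{s'}x}\,|\,RA_{\sqrt s x}).
\ee
These increments are nonnegative and do not increase with $s$. Hence $f$ is concave.

The first estimate says that one step of the receiver is worth no more than a noisy copy of its tap, except when the tap outshines the pulse. In both lemmas $M$ has an arbitrary distribution on a finite set.

\begin{lemma}\label{lem:step}
Let $Q$ be in a pure state depending on $M$. Let $F$ be a finite set of modes in the state $\theta$, displaced by amplitudes depending on $M$. Apply one step to $Q$ and to a tap $\ket x$, where $x=x(M)$ and $|x|^2\le2L$. Denote the outcome by $Y$ and the controller after the step by $Q'$. Suppose that, for every message, the pulse is non-vacuum with probability at most $b$, where $0<b\le2$. Then
\be\label{eq:step}
I(M;YQ'F)-I(M;QF)\le I(M;A_x|QF)+6\,\Ex\Big[|x|^2\log\Big(1+\frac{|x|^2}b\Big)\Big]+O\big(\Ex|x|^2+\nu b\big).
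\ee
\end{lemma}
\begin{proof}
Appendix~\ref{app:step}.
\end{proof}

On-off keying exploits the logarithmic term in~\eqref{eq:step} by concentrating its energy in a few modes. But photons then tend to share a mode, and the second photon says little that is new. The next lemma measures this redundancy against a noisy copy of the field.

\begin{lemma}\label{lem:copy}
Let $F$ consist of $N$ modes in the state $\theta$, displaced by $r/\sqrt2$, where $r=r(M)\in\mathbb C^N$. Let $u,u'$ be fixed unit vectors, let $\tau\ge0$, and put
\be
\xi=\sqrt\tau\,u^\dagger r,\qquad P=1-(1-\nu)e^{-(1-\nu)|u'^\dagger r|^2/4}.
\ee
Then
\be\label{eq:copy}
I(M;A_{\xi/\sqrt2}|F)\le\frac\lambda2\,\Ex\Big[|\xi|^2\Big(1-\frac P2\Big)\Big]+2\tau\sqrt\nu\,\Ex P .
\ee
\end{lemma}
\begin{proof}
Appendix~\ref{app:copy}.
\end{proof}

To prove the converse, we give the receiver a noisy copy of half the energy of the codeword in advance. At each step we take back the part of the copy that corresponds to the tap. The copy is available before any tap is chosen, so Lemma~\ref{lem:copy} applies however the interferometer adapts. With $s=|x_j|^2/\|v_j\|^2$, concentration gains at most about $\log(1+Ls)$ nats per photon by Lemma~\ref{lem:step}. For small $s$ it typically loses a multiple of $Ls$ by Lemma~\ref{lem:copy}, and the net gain is bounded. Appendix~\ref{app:main} makes this precise, and also treats very bright modes and nearly exhausted ones.

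\section{Conclusion}\label{sec:concl}

We have determined, up to an additive constant, the photon information efficiency of a Dolinar-type receiver with a quantum control signal. Unentangled local light leaves the $\log\log(1/\E)$ gap in place. Entangled light begins to reduce it at about $1/\log(1/\E)$ photons per mode, and makes it bounded at a constant number of photons per mode. Two-mode squeezed vacuum with photon counting is optimal, to within a constant, throughout this range.

The converse does not cover receivers that absorb the signal into a memory, as in~\cite{Cro23}. Nor does it cover nonclassical light injected into the part of the interferometer that still holds undetected signal, as in general linear-optical quantum computing~\cite{KLM}. It also uses the power limit for each message, and not only on average over messages. Whether~\eqref{eq:main} holds without the last two restrictions is open. On the achievability side, the joint measurement of the stored idlers is not charged to the budget, and we have not addressed its complexity.

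\appendix

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

The local state for one slice is $\sqrt{1-r^2}\sum_kr^k\ket{k,k}$, with $r^2/(1-r^2)=\mu/J$. The slice has amplitude $x=\alpha/\sqrt J$. The unnormalized idler states after no count, and after exactly one count, are
\be
\sqrt{1-r^2}\,e^{-|x|^2/2}\ket0\qquad\text{and}\qquad\sqrt{\tfrac{1-r^2}2}\,e^{-|x|^2/2}\big(x\ket0\pm r\ket1\big).
\ee
The sign is known and can be corrected. For fixed $\alpha$ and $\mu$, all other outcomes together have probability of order $J^{-2}$. As $J\to\infty$, the state of the retained idlers therefore converges in trace norm to
\be
\varrho_\alpha=\bigoplus_{k\ge0}\ket{\chi_k}\bra{\chi_k},\qquad
\ket{\chi_k}=\frac{e^{-(\mu+|\alpha|^2)/2}}{\sqrt{k!}}\big(\alpha\ket0+\sqrt\mu\,\ket1\big)^{\otimes k}.
\ee
Its entropy is $H(\mu+|\alpha|^2)$, where $H(s)$ is the entropy of a Poisson variable $k$ of mean $s$. By Jensen's inequality,
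\be
H'(s)=\Ex\log\frac{k+1}s\le\log\Big(1+\frac1s\Big)=g'(s).
\ee
Since $g$ is concave and increasing, every input distribution with $\Ex|\alpha|^2\le\E$ satisfies
\be\label{eq:cond}
\Ex S(\varrho_\alpha)\le H(\mu)+g(\mu+\E)-g(\mu).
\ee

The component of $\ket{\chi_{n+m}}$ along the normalized symmetric state with $n$ zeros and $m$ ones is $e^{-(\mu+|\alpha|^2)/2}\alpha^n\mu^{m/2}/\sqrt{n!\,m!}$. Let $\alpha$ be circular Gaussian with variance $\E$. Then $\Ex\varrho_\alpha$ is diagonal in this basis, with $n$ geometric of mean $\E$ and $m$ an independent Poisson variable of mean $\mu$. Its entropy is $g(\E)+H(\mu)$. By~\eqref{eq:cond}, the Holevo information is at least $g(\E)+g(\mu)-g(\E+\mu)$.

Now round $\alpha$ toward zero on a large, fine, finite grid. This preserves the energy constraint and~\eqref{eq:cond}. By lower semicontinuity, it reduces the entropy of the average state by an arbitrarily small amount. For a fixed finite alphabet the Holevo information is continuous in the output states, so a large finite $J$ also costs arbitrarily little. The coding theorem of~\cite{HSW} states that all rates below the Holevo information are achievable by a joint measurement. This proves the first inequality in~\eqref{eq:ach}. The second follows from the concavity of $g$.

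\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

For positive operators that need not be normalized, write $S(X)=-\Tr X\log X$ and $D(X\|X')=\Tr X(\log X-\log X')$. A vector $\Psi$ in an argument of $D$ stands for $\Psi\Psi^\dagger$. Powers of operators are taken on their supports, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Let $\beta_0(t)=\frac\pi2(\cosh\pi t+1)^{-1}$, a probability density with second moment $1/3$.

We begin with an estimate obtained by the interpolation method that was developed for recoverability inequalities in~\cite{Wil15,JRSWW,SBT}.

\begin{lemma}\label{lem:interp}
Let $\sum_yW_y^\dagger W_y=I$, and let $\omega$ and $\sigma_y$ be bounded positive operators. Let $\Psi$ be a unit vector in the range of $\omega^{1/2}$ such that each $W_y\Psi$ is in the range of $\sigma_y^{1/2}$. Put $p_y=\|W_y\Psi\|^2$. Suppose that for each real $t$,
\[
W_y\,\omega^{(1+it)/2}\Psi=\sigma_y^{1/2}z_y(t),\qquad\log\|z_y(t)\|^2\le u_y(t),
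\]
where the $u_y$ are continuous and $\sum_yp_y|u_y(t)|$ is bounded in $t$. Then
\be
\sum_yD(W_y\Psi\|\sigma_y)\le-\bra\Psi\log\omega\ket\Psi+\int\beta_0(t)\sum_yp_yu_y(t)\,dt .
\ee
\end{lemma}
\begin{proof}
Hirschman's inequality \cite[Theorem 3.1]{SBT} states the following. If $\phi$ is bounded and continuous on the strip $0\le\mathrm{Re}\,z\le1$ and holomorphic inside it, then for $0<\vartheta<1$,
\be
\log|\phi(\vartheta)|\le\frac{\sin\pi\vartheta}2\int\left[\frac{\log|\phi(it)|}{\cosh\pi t-\cos\pi\vartheta}+\frac{\log|\phi(1+it)|}{\cosh\pi t+\cos\pi\vartheta}\right]dt .
\ee
For $p_y>0$, apply it to $\phi(z)=\langle\sigma_y^{-\bar z/2}W_y\Psi,\ W_y\omega^{z/2}\Psi\rangle/p_y$. The range assumptions make $\phi$ admissible, and also holomorphic near $0$. We have $\phi(0)=1$,
\[
|\phi(it)|^2\le\|W_y\omega^{it/2}\Psi\|^2/p_y,\qquad|\phi(1+it)|^2\le e^{u_y(t)}/p_y .
\]
Let $s_y(t)=\frac12\sum_\pm\|W_y\omega^{\pm it/2}\Psi\|^2$. Use $\log|\phi(it)|^2\le|\phi(it)|^2-1$, symmetrize in $t$, divide by $\vartheta$, and let $\vartheta\to0$. This gives
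\be
D(W_y\Psi\|\sigma_y)+\mathrm{Re}\langle W_y\Psi,W_y(\log\omega)\Psi\rangle\le\frac\pi2\int\frac{s_y(t)-p_y}{\cosh\pi t-1}\,dt+p_y\int\beta_0u_y\,dt .
\ee
The same inequality is trivial when $p_y=0$. The vector $\omega^{it/2}\Psi$ has two bounded derivatives in $t$, so $\sum_y|s_y(t)-p_y|$ is at most a constant times $\min(t^2,1)$. This justifies the limit and lets us sum over $y$ under the integral. Since $\sum_y(s_y(t)-p_y)=0$, the lemma follows.
\end{proof}

\emph{Reduction to pure states.} Given $M$, the state of $F$ is a mixture of displaced number states. Let the index $i$ list the message together with this number state, and let $p_i>0$ be its probability. Let $x_i$ be the corresponding tap amplitude and $\varphi_i$ the corresponding pure state of $QF$. Put $\rho=\sum_ip_i\varphi_i\varphi_i^\dagger$ and $q=\Ex|x|^2$. The step does not act on $F$. Replacing $M$ by $i$ therefore adds the same constant $S(F|M)$ to both terms on the left of~\eqref{eq:step}, and that side equals $I(i;YQ'F)-S(\rho)$.

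The Kraus operators of the step are $W_y=\bra{\psi_y}(I\otimes V)$. Let $a$ be the annihilation operator of the tap, and set
\be
\Psi_{ik}=\frac{(a^\dagger)^k}{\sqrt{k!}}\ket{x_i}\otimes\varphi_i,\qquad w_i=e^{-\nu|x_i|^2/(1-\nu)}\ge1-3\nu L .
\ee
The actual input to the step is $\Psi_{i0}$. The normally ordered form $\theta_z=(1-\nu)e^{-(1-\nu)|z|^2}e^{(1-\nu)za^\dagger}\nu^{a^\dagger a}e^{(1-\nu)\bar za}$ shows that
\be\label{eq:omega}
\omega:=\sum_{i}\sum_{k\ge0}p_iw_i\nu^k\,\Psi_{ik}\Psi_{ik}^\dagger=\frac1{1-\nu}\sum_ip_i\,\theta_{x_i/(1-\nu)}\otimes\varphi_i\varphi_i^\dagger ,
\ee
with equality for each $i$ separately. We will apply Lemma~\ref{lem:interp} to each $\Psi_{i0}$ with this $\omega$.

\emph{The cross entropy.} Let $H_i=\bra{\Psi_{i0}}(\log\rho-\log\omega)\ket{\Psi_{i0}}$, where $\rho$ stands for $I\otimes\rho$. Since $\theta_z\le(1-\nu)I$, we have $\omega\le I\otimes\rho$. Operator monotonicity of the logarithm gives $H_i\ge0$. We claim that
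\be\label{eq:cross}
\Ex H_i\le I(M;A_x|QF)+3q .
\ee
Let $\varrho=(1-\nu)\omega$, a normalized state, and let $\varrho_+=\sum_ip_i\,\theta_i^+\otimes\varphi_i\varphi_i^\dagger$ be its part with $k\ge1$. Then
\be
S(\varrho)-S(\rho)=(1-\nu)\,\Ex\big[w_i\big(H_i-\log(1-\nu)\big)\big]+D(\varrho_+\|\varrho)-D(\varrho_+\|I\otimes\rho).
\ee
The operator $\varrho_+$ is supported where the tap is non-vacuum, and $\varrho-\varrho_+$ has weight at most $q$ there. Testing the tap for vacuum therefore gives
\[
D(\varrho_+\|\varrho)\ge\Tr\varrho_+\,\log\frac{\Tr\varrho_+}{\Tr\varrho_++q}\ge-q .
\]
Joint convexity of $D$, followed by $S(X+X')\le S(X)+S(X')$, gives
\[
-D(\varrho_+\|I\otimes\rho)\ge\Ex S(\theta_i^+)\ge S(\theta)+\Ex\big[(1-\nu)w_i\log\big((1-\nu)w_i\big)\big].
\]
Combining the last three displays with $(1-\nu)\log w_i=-\nu|x_i|^2$, we obtain
\be
(1-\nu)\,\Ex[w_iH_i]\le S(\varrho)-S(\rho)-S(\theta)+2q=f\big((1-\nu)^{-2}\big)+2q ,
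\ee
where $f$ is as in~\eqref{eq:f} with $R=QF$. By concavity, $f((1-\nu)^{-2})\le(1-\nu)^{-2}f(1)$. Now~\eqref{eq:cross} follows from $H_i\ge0$, $w_i\ge1-3\nu L$ and $f(1)\le\lambda q$, because $\nu L\lambda\to0$.

\emph{The interpolated vector.} Let $T$ be the Hilbert--Schmidt operator with columns $Te_{ik}=\sqrt{p_iw_i\nu^k}\,\Psi_{ik}$, so that $\omega=TT^\dagger$. Then
\be
\omega^{(1+it)/2}\Psi_{i0}=Th,\qquad h=(p_iw_i)^{-1/2}(T^\dagger T)^{(1+it)/2}e_{i0},\qquad\|h\|=1 .
\ee
Split $h$ into blocks $h_k$ according to the index $k$. Put $h_+=(h_k)_{k\ge1}$ and $G_i(t)=\|h_+\|^2$. We claim that
\be\label{eq:G}
\Ex\int\beta_0(t)\,G_i(t)\,dt\le3q .
\ee
Let $T'$ be obtained from $T$ by projecting the columns with $k=0$ onto the vacuum of the tap. Then $\|T-T'\|_2^2\le q$. The columns with $k\ge1$ have no vacuum component, so $T'^\dagger T'$ has no matrix elements between $k=0$ and $k\ge1$.

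For self-adjoint Hilbert--Schmidt operators $X,X'$ and a Lipschitz function $\phi$, expansion in the two eigenbases gives $\|\phi(X)-\phi(X')\|_2\le\mathrm{Lip}(\phi)\|X-X'\|_2$; compare~\cite{AY81}. Take $X=\left(\begin{smallmatrix}0&T\\T^\dagger&0\end{smallmatrix}\right)$, the analogous $X'$, and $\phi(s)=|s|^{1+it}$, for which $\mathrm{Lip}(\phi)^2=1+t^2$. The block of $\phi(X)-\phi(X')$ from $k=0$ to $k\ge1$ has squared norm $\sum_ip_iw_iG_i(t)$. This sum is therefore at most $2(1+t^2)q$. Integration against $\beta_0$ gives~\eqref{eq:G}.

\emph{The reference operators.} Define
\be
f_{yk}=\langle\psi_y|k,\mathrm{vac}\rangle,\qquad\chi_i=e^{-|x_i|^2/2}\bra{\mathrm{vac}}V\varphi_i,\qquad d_{yik}=W_y\Psi_{ik}-f_{yk}\chi_i,\qquad\eta_i=b+|x_i|^2 ,
\ee
where ``vac'' is the vacuum of the pulse. The sequences $(f_{yk})_y$, $k\ge0$, are orthonormal. The assumption on the pulse gives $1-\|\chi_i\|^2\le\eta_i$. Since $\chi_i$ is the component of $(I\otimes V)\Psi_{ik}$ along $\ket{k,\mathrm{vac}}$, we have $\sum_y\|d_{yik}\|^2=\|\Psi_{ik}\|^2-\|\chi_i\|^2$. Taking the trace of the $i$-th term of~\eqref{eq:omega} gives $w_i\sum_{k\ge0}\nu^k\|\Psi_{ik}\|^2=1/(1-\nu)$. Consequently,
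\be\label{eq:d}
\sum_y\|d_{yi0}\|^2\le\eta_i,\qquad
w_i\sum_{k\ge1}\nu^{k-1}\|\Psi_{ik}\|^2\le\frac{1+|x_i|^2}{1-\nu},\qquad
w_i\sum_{k\ge1}\nu^{k-1}\sum_y\|d_{yik}\|^2\le3\eta_i .
\ee

Write $W_yT=(T_y,\ \sqrt\nu B_y)$, where the two blocks have $k=0$ and $k\ge1$. When $f_{y0}\ne0$, define a vector $c_y=(c_{yk})_{k\ge1}$ and an operator $R_y$ by
\be
c_{yk}=\nu^{(k-1)/2}\frac{f_{yk}}{f_{y0}},\qquad R_yh_+=B_yh_+-T_y(c_y\cdot h_+),\qquad c_y\cdot h_+=\sum_{k\ge1}c_{yk}h_k .
\ee
Orthonormality gives, with sums over $f_{y0}\ne0$,
\be\label{eq:c}
\sum_y|f_{y0}|^2c_y=0,\qquad\sum_y|f_{y0}|^2\|c_y\|^2\le2 .
\ee
The vectors $\chi_i$ cancel in $R_y$, whose columns are $\sqrt{p_iw_i}\,(\nu^{(k-1)/2}d_{yik}-c_{yk}d_{yi0})$. Set
\be
\sigma_y=T_yT_y^\dagger+\nu b\,B_yB_y^\dagger+\frac{\nu}{1+\|c_y\|^2}R_yR_y^\dagger ,
\ee
omitting the last term when $f_{y0}=0$. These operators do not depend on $i$. By~\eqref{eq:d},
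\be\label{eq:trace}
\sum_y\Tr\sigma_y\le1+2\nu b(1+q)+8\nu(b+q)=1+O(q+\nu b).
\ee

If $\sigma=UU^\dagger$, then by polar decomposition every vector $Uz'$ equals $\sigma^{1/2}z$ for some $z$ with $\|z\|\le\|z'\|$. This verifies the range assumptions of Lemma~\ref{lem:interp}. We also have the two representations
\[
W_yTh=T_yh_0+\sqrt\nu B_yh_+=T_y(h_0+\sqrt\nu\,c_y\cdot h_+)+\sqrt\nu R_yh_+ .
\]
With $G=G_i(t)$, they give $\|z_y\|^2\le1+G/b$ and $\|z_y\|^2\le\|h_0+\sqrt\nu\,c_y\cdot h_+\|^2+(1+\|c_y\|^2)G$, respectively. So in Lemma~\ref{lem:interp} we may use either of
\be\label{eq:u}
u_y=\log(1+G/b),\qquad u_y=2\sqrt\nu\,\mathrm{Re}\langle h_0,c_y\cdot h_+\rangle+2(1+\|c_y\|^2)G .
\ee

\emph{Summing over outcomes.} Fix $i$ and drop it from the notation. Call $y$ \emph{common} if $f_{y0}\ne0$ and $\|c_y\|^2\le1/\eta$, and \emph{rare} otherwise. The outcome probabilities are $p_y=\|f_{y0}\chi+d_{y0}\|^2\le2|f_{y0}|^2+2\|d_{y0}\|^2$. By~\eqref{eq:d} and~\eqref{eq:c},
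\be
\sum_{\rm rare}p_y\le6\eta,\qquad\sum_{\rm common}p_y(1+\|c_y\|^2)\le7 .
\ee
The first identity in~\eqref{eq:c} and the Cauchy--Schwarz inequality also give
\be
\Big\|\sum_{\rm common}p_yc_y\Big\|\le\sum_{{\rm rare},\,f_{y0}\ne0}|f_{y0}|^2\|c_y\|+\sum_{\rm common}\big(2|f_{y0}|\,\|d_{y0}\|+\|d_{y0}\|^2\big)\|c_y\|\le(2+2\sqrt2+1)\sqrt\eta\le6\sqrt\eta .
\ee
Use the first choice in~\eqref{eq:u} for rare outcomes and the second for common ones. Then $\sum_yp_y|u_y|$ is bounded in $t$, and
\be\label{eq:sumu}
\sum_yp_yu_y\le6\eta\log\Big(1+\frac Gb\Big)+12\sqrt{\nu\eta G}+14G\le6|x|^2\log\Big(1+\frac{|x|^2}b\Big)+32G+6\nu\eta .
\ee
The last step uses $b\log(1+G/b)\le G$ and $|x|^2\log\frac{b+G}{b+|x|^2}\le G$.

Finally, Klein's inequality gives
\be
I(i;YQ'F)\le\Ex\sum_yD(W_y\Psi_{i0}\|\sigma_y)+\sum_y\Tr\sigma_y-1 .
\ee
Apply Lemma~\ref{lem:interp} for each $i$, and note that $-\Ex\bra{\Psi_{i0}}\log\omega\ket{\Psi_{i0}}=S(\rho)+\Ex H_i$. Inserting~\eqref{eq:cross}, \eqref{eq:G}, \eqref{eq:trace} and~\eqref{eq:sumu} proves~\eqref{eq:step}.

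\section{Proof of Lemma~\ref{lem:copy}}\label{app:copy}

Mix $F$ with $N$ undisplaced modes in the state $\theta$ on 50-50 beamsplitters. This changes no mutual information. It produces registers $F'$ and $F''$ that are independent given $M$ and are each displaced by $r/2$. Let $B$ be mode $u$ of $F''$, and let $f$ be as in~\eqref{eq:f} with $x=u^\dagger r$ and $R=F'$. Discard the rest of $F''$ from the conditioning. By~\eqref{eq:incr} and concavity,
\be\label{eq:C1}
I(M;A_{\xi/\sqrt2}|F)\le f(\tfrac14+\tfrac\tau2)-f(\tfrac14)\le2\tau f(\tfrac14).
\ee
If $\rho_{BF'}$ is the average state of $BF'$, then
\be\label{eq:C2}
f(\tfrac14)=\tfrac\lambda4\,\Ex|x|^2-D(\rho_{BF'}\|\theta\otimes\rho_{F'}).
\ee

Let $k$ be the photon count of $B$. Let $d=1$ if mode $u'$ of $F'$ contains a photon, and $d=0$ otherwise. Given $M$, these variables are independent, $k$ has mean at least $|x|^2/4$, and $d$ has mean $P$. In the state $\theta\otimes\rho_{F'}$ they are independent, and the mean of $e^{\lambda k/2}$ is $(1-\nu)/(1-\sqrt\nu)=1+\sqrt\nu$. Data processing and the variational formula for relative entropy, with test function $\lambda kd/2$, give
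\be
D(\rho_{BF'}\|\theta\otimes\rho_{F'})\ge\tfrac\lambda8\,\Ex[|x|^2P]-\log(1+\sqrt\nu\,\Ex P)\ge\tfrac\lambda8\,\Ex[|x|^2P]-\sqrt\nu\,\Ex P .
\ee
Together with~\eqref{eq:C1}, \eqref{eq:C2} and $|\xi|^2=\tau|x|^2$, this proves~\eqref{eq:copy}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $\mu\ge1/L$ the lower bound follows from Theorem~\ref{thm:ach}. For $\mu<1/L$ it follows from the rate $\E(L-\log L-O(1))$ of on-off keying with direct detection \cite[Lemma 3]{CGZ}. For $\mu>1$ the upper bound follows from $C(\E,\mu)\le g(\E)$.

Let $\mu\le1$. By Fano's inequality it suffices to show that, for every code and receiver, the decoded message $\hat M$ satisfies
\be\label{eq:goal}
I(M;\hat M)\le N\E\,(\lambda+O(1)).
\ee

\emph{A potential.} Let $\kappa$ range over those numbers $1,\frac12,\frac14,\dots$ that are at least $1/L$. Define
\be
K_j=\Big(1+\frac1L\Big)I-\sum_{j'<j}v_{j'}v_{j'}^\dagger,\qquad
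\Omega_j=\lambda K_j+\sum_\kappa\sqrt\kappa\,K_j(K_j+\kappa)^{-1}.
\ee
By~\eqref{eq:frame}, $K_j\ge v_jv_j^\dagger+I/L$. Also $\Omega_j\ge\lambda K_j$ and $\Omega_1\le(\lambda+6)I$. Let $F_j$ consist of $N$ modes in the state $\theta$, displaced by $K_j^{1/2}\alpha/\sqrt2$.

For the analysis we also generate classical \emph{hints}, described below, which the receiver ignores. Let $Z_j$ consist of the record and the hints before step $j$. It determines an estimate $\hat\alpha$, which is initially zero. With $\beta=\alpha-\hat\alpha$, put
\be
\Phi_j=I(M;Z_jQF_j)+\tfrac12\,\Ex\,\beta^\dagger\Omega_j\beta .
\ee
Since $I(M;F_1)\le\frac\lambda2(1+1/L)N\E$, we have $\Phi_1\le(\lambda+4)N\E$. The final value of $\Phi$ is at least $I(M;\hat M)$. Operations on the controller alone, and steps with $v_j=0$, do not increase $\Phi$, by data processing.

Consider a step with $v=v_j\ne0$. Write $K=K_j$ and $\Omega=\Omega_j$, and set
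\be
\ell=\|v\|^2,\qquad\tau=v^\dagger K^{-1}v,\qquad b=\min(\varepsilon_j,1)+\frac\ell L,\qquad\xi=v^\dagger\beta,\qquad\zeta=\frac{\xi}{\sqrt{v^\dagger\Omega^{-1}v}} .
\ee
Then $\ell\le1$, $\tau\le\min(1,L\ell)$ and $v^\dagger\Omega^{-1}v\le\tau/\lambda$. Hence
\be\label{eq:zeta}
|\xi|^2\le|\zeta|^2/\lambda,\qquad|\xi|^2/\ell\le2|\zeta|^2 .
\ee
We bound the change of $\Phi$ in two stages.

\emph{The hint.} This stage deals with very bright modes. Let $p=\min(1,|\xi|^2)$ if $|\zeta|>L$, and $p=0$ otherwise. With probability $p$, using fresh randomness, announce the Gaussian integer $\hat\zeta$ nearest to $\zeta$, and add $\hat\zeta\,\Omega^{-1}v/\sqrt{v^\dagger\Omega^{-1}v}$ to $\hat\alpha$. This replaces $\zeta$ by $\zeta-\hat\zeta$. It lowers $\beta^\dagger\Omega\beta$ by $|\zeta|^2-|\zeta-\hat\zeta|^2\ge|\zeta|^2/2$.

Given $M$ and $Z_j$, the hint is independent of $QF_j$. It therefore raises the information term of $\Phi$ by at most $I(M;\text{hint}|Z_j)$. To bound this, take the reference law that makes an announcement with total probability $\ell\E$, and gives the Gaussian integer $z$ a weight proportional to $(1+|z|^2)^{-2}$. By~\eqref{eq:zeta}, $p/\ell\le2|\zeta|^2$. Given $M$ and $Z_j$, the relative entropy of the hint from the reference law is thus at most
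\[
p\,\big(L+6\log|\zeta|+O(1)\big)+2\ell\E\le p|\zeta|^2/8+2\ell\E .
\]
So this stage changes $\Phi$ by at most $\Ex[2\ell\E-p|\zeta|^2/8]$.

From now on $\beta$, $\xi$ and $\zeta$ denote the values after this stage. If $|\zeta|>L$ still holds, then no announcement was made, these values are unchanged, and $|\xi|^2=p<1$. Otherwise~\eqref{eq:zeta} gives $|\xi|^2\le L^2/\lambda$. Thus $|\xi|^2\le2L$ always, and the change of $\Phi$ in this stage is at most
\be\label{eq:hint}
\Ex\big[2\ell\E-\tfrac18|\xi|^2|\zeta|^2\,\mathbf 1_{|\zeta|>L}\big].
\ee

\emph{The detection.} Condition on $Z_j$ and the hint. The estimate $\hat\alpha$ is then known. We may therefore regard $F_j$ as displaced by $r/\sqrt2$, where $r=K^{1/2}\beta$. We may also regard the tap as $\ket\xi$, by absorbing a known displacement into the detector. Given $M$, the controller is in a pure state, and the pulse is non-vacuum with probability at most $b$.

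Since $K_j=K_{j+1}+vv^\dagger$, a passive unitary turns $F_j$ and one extra mode in the state $\theta$ into $F_{j+1}$ and $A_{\xi/\sqrt2}$. Let $f$ be as in~\eqref{eq:f} with $x=\xi$ and $R=QF_{j+1}$. Then $I(M;QF_j)=I(M;QF_{j+1})+f(\frac12)$. Apply Lemma~\ref{lem:step} with $F=F_{j+1}$, and use $b\ge\ell/L$. The information term of $\Phi$ grows by at most
\be\label{eq:info}
f(1)-f(\tfrac12)+6\,\Ex\big[|\xi|^2\log(1+Ls)\big]+O(\Ex|\xi|^2+\nu b),\qquad s=|\xi|^2/\ell .
\ee
By~\eqref{eq:incr}, $f(1)-f(\frac12)=I(M;A_{\xi/\sqrt2}|QF_j)\le I(M;A_{\xi/\sqrt2}|F_j)$.

We bound the last quantity by Lemma~\ref{lem:copy} with $u=K^{-1/2}v/\sqrt\tau$. This vector may lie mostly in nearly exhausted directions, so we use several test modes. For each $\kappa$, let $u'_\kappa$ be the unit vector along $K^{1/2}(K+\kappa)^{-1}v$, and let $P_\kappa$ be the corresponding $P$. Define
\be
\xi_\kappa=\kappa\,v^\dagger(K+\kappa)^{-1}\beta,\qquad\Xi=\sum_\kappa\kappa^{-1/2}|\xi_\kappa|^2 .
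\ee
Then
\be\label{eq:gamma}
\gamma_\kappa:=|u_\kappa'^\dagger r|^2=\frac{|\xi-\xi_\kappa|^2}{v^\dagger K(K+\kappa)^{-2}v},\qquad
\frac\tau{4L^2}\le v^\dagger K(K+\kappa)^{-2}v\le\frac\ell{4\kappa},\qquad
\frac{\min(1,\gamma_\kappa)}9\le P_\kappa\le\nu+\frac{\gamma_\kappa}4 .
\ee
Average the bounds~\eqref{eq:copy} with weights $\kappa/2$, and give the remaining weight to the trivial bound $\frac\lambda2\Ex|\xi|^2$. This yields
\be\label{eq:avg}
f(1)-f(\tfrac12)\le\Ex\Big[\frac\lambda2|\xi|^2-\frac\lambda8|\xi|^2\sum_\kappa\kappa P_\kappa+\tau\sqrt\nu\sum_\kappa\kappa P_\kappa\Big].
\ee
By~\eqref{eq:gamma} and $\tau\le L^2b$, the last term satisfies
\be\label{eq:err}
\tau\sqrt\nu\sum_\kappa\kappa P_\kappa\le L^2\sqrt\nu\,\big(2\nu b+4|\xi|^2+2\Xi\big)\le\nu b+|\xi|^2+\Xi/4 .
\ee

For the quadratic term of $\Phi$, the Sherman--Morrison formula gives
\[
(K_{j+1}+\kappa)^{-1}-(K+\kappa)^{-1}\ge(K+\kappa)^{-1}vv^\dagger(K+\kappa)^{-1}.
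\]
Since $K(K+\kappa)^{-1}=I-\kappa(K+\kappa)^{-1}$, it follows that
\be\label{eq:quad}
\beta^\dagger(\Omega_j-\Omega_{j+1})\beta\ge\lambda|\xi|^2+\Xi .
\ee
Combine~\eqref{eq:hint}, \eqref{eq:info} and \eqref{eq:avg}--\eqref{eq:quad}, and remove the conditioning. The terms $\frac\lambda2|\xi|^2$ cancel, and we obtain
\be\label{eq:drift}
\Phi_{j+1}-\Phi_j\le\Ex\Delta+O\big(\Ex[\,|\xi|^2+\nu b+\ell\E\,]\big),
\ee
where
\be
\Delta=|\xi|^2\Big(6\log(1+Ls)-\frac\lambda8\sum_\kappa\kappa P_\kappa-\frac{|\zeta|^2}8\mathbf 1_{|\zeta|>L}\Big)-\frac\Xi4 .
\ee

\emph{The net gain is bounded.} We show that $\Delta\le O(|\xi|^2)$ for every message and every history. Recall from~\eqref{eq:zeta} that $s\le2|\zeta|^2$. If $|\zeta|>L$, then $6\log(1+Ls)\le|\zeta|^2/8$, so $\Delta\le0$. We may therefore assume $s\le2L^2$.

Suppose that $|\xi_\kappa|>|\xi|/2$ for every $\kappa$. The smallest $\kappa$ is below $2/L$, so $\Xi\ge\sqrt{L/2}\,|\xi|^2/4$. Since $\log(1+Ls)=O(\log L)$, again $\Delta\le0$.

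Otherwise take the largest $\kappa$ with $|\xi_\kappa|\le|\xi|/2$. By~\eqref{eq:gamma}, $\gamma_\kappa\ge\kappa s$, so $P_\kappa\ge\min(1,\kappa s)/9$. Either $\kappa=1$ or $|\xi_{2\kappa}|>|\xi|/2$, and in both cases $\Xi+|\xi|^2\ge\kappa^{-1/2}|\xi|^2/6$. For an absolute constant $c>0$, therefore,
\be
\Delta\le|\xi|^2\Big(6\log(1+Ls)-cL\kappa\min(1,\kappa s)-c\kappa^{-1/2}+1\Big).
\ee
If $\kappa s\le1$, the bracket is bounded above because $\log(1+Ls)\le2\log(1/\kappa)+\log(1+L\kappa^2s)$. If $\kappa s>1$, it is bounded above because $L\kappa+\kappa^{-1/2}\ge L^{1/3}$ and $s\le2L^2$. This proves $\Delta\le O(|\xi|^2)$.

\emph{Summing over steps.} Hints never increase $\beta^\dagger\Omega\beta$. So~\eqref{eq:quad} gives $\lambda\sum_j|\xi_j|^2\le\alpha^\dagger\Omega_1\alpha$ along every history, where $\xi_j$ is the value of $\xi$ in the detection stage of step $j$. Hence $\Ex\sum_j|\xi_j|^2\le2N\E$. By~\eqref{eq:frame}, $\sum_j\ell_j\le N$. By~\eqref{eq:budget} and~\eqref{eq:nu}, $\nu\,\Ex\sum_jb_j\le\nu N(\mu+1/L)=N\E$.

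Summing~\eqref{eq:drift} shows that the final value of $\Phi$ is at most $\Phi_1+O(N\E)$. This proves~\eqref{eq:goal}. Since $\lambda=L+\log(\mu+1/L)$ and $\mu+1/L\le2$, Theorem~\ref{thm:main} follows.

\begin{thebibliography}{99}
\bibitem{Gio04} V. Giovannetti, S. Guha, S. Lloyd, L. Maccone, J. H. Shapiro, and H. P. Yuen, Phys. Rev. Lett. \textbf{92}, 027902 (2004).
\bibitem{WW14} L. Wang and G. W. Wornell, IEEE Trans. Inf. Theory \textbf{60}, 4299 (2014).
\bibitem{CGZ} H. W. Chung, S. Guha, and L. Zheng, Phys. Rev. A \textbf{96}, 012320 (2017); arXiv:1610.07578.
\bibitem{Dol73} S. J. Dolinar, MIT Res. Lab. Electron. Quart. Progr. Rep. \textbf{111}, 115 (1973).
\bibitem{RMG} M. Rosati, A. Mari, and V. Giovannetti, arXiv:1703.05701 (2017).
\bibitem{TG14} M. Takeoka and S. Guha, Phys. Rev. A \textbf{89}, 042309 (2014).
\bibitem{WL} Y. Wang and R. Liu, arXiv:2612.49890.
\bibitem{BK98} S. L. Braunstein and H. J. Kimble, Phys. Rev. Lett. \textbf{80}, 869 (1998).
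\bibitem{PPB98} D. T. Pegg, L. S. Phillips, and S. M. Barnett, Phys. Rev. Lett. \textbf{81}, 1604 (1998).
\bibitem{RL09} T. C. Ralph and A. P. Lund, AIP Conf. Proc. \textbf{1110}, 155 (2009).
\bibitem{AR13} U. L. Andersen and T. C. Ralph, Phys. Rev. Lett. \textbf{111}, 050504 (2013).
\bibitem{Cro23} J. Crossman, S. Dimitroff, L. Cincio, and M. Sarovar, arXiv:2309.15914 (2023).
\bibitem{KLM} E. Knill, R. Laflamme, and G. J. Milburn, Nature \textbf{409}, 46 (2001).
\bibitem{HSW} A. S. Holevo, IEEE Trans. Inf. Theory \textbf{44}, 269 (1998); B. Schumacher and M. D. Westmoreland, Phys. Rev. A \textbf{56}, 131 (1997).
\bibitem{Wil15} M. M. Wilde, Proc. R. Soc. A \textbf{471}, 20150338 (2015).
\bibitem{JRSWW} M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter, Ann. Henri Poincar\'e \textbf{19}, 2955 (2018).
\bibitem{SBT} D. Sutter, M. Berta, and M. Tomamichel, Commun. Math. Phys. \textbf{352}, 37 (2017); arXiv:1604.03023.
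\bibitem{AY81} H. Araki and S. Yamagami, Commun. Math. Phys. \textbf{81}, 89 (1981).
\end{thebibliography}

\end{document}
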